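\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\vars}{\mathit{vars}}
\newcommand{\adom}{\mathit{adom}}
\newcommand{\key}{\mathit{key}}
\newcommand{\bkey}{\overline{\mathit{key}}}
\newcommand{\certain}{\textnormal{\textsc{certain}}}
\newcommand{\ptime}{\textnormal{\textsc{PTime}}}
\newcommand{\conp}{\textnormal{\textsc{coNP}}}

\title{A Short Proof of the Dichotomy in Consistent Query Answering\\
for Two-Atom Queries With Self-Join}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Boolean query is certain for a database that violates its primary keys if it
holds in every repair of that database. Padmanabha, Segoufin and Sirangelo
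proved that, for each fixed constant-free Boolean conjunctive query with two
atoms, deciding certainty is in \ptime{} or is \conp-complete. We give a short
proof of their theorem. It relies only on bipartite matching and on the
NP-completeness of SAT and of monotone SAT.
\end{abstract}

\section{Introduction}

When a database holds several facts with the same primary key, there may be no
good reason to prefer one of them. Each way of keeping one fact per key is
called a \emph{repair}. Consistent query answering~\cite{ABC} declines to choose
among the repairs, and accepts a Boolean query only if it is \emph{certain},
that is, true in all of them.

For a fixed Boolean conjunctive query, certainty is in \conp, and the dichotomy
conjecture asserts that it is always in \ptime{} or \conp-complete. This is
known for self-join-free queries~\cite{KW}, path queries~\cite{KOW21} and rooted
tree queries~\cite{KOW24}. For two atoms it was proved by Kolaitis and
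Pema~\cite{KP} when the relation symbols differ, and by Padmanabha, Segoufin and
Sirangelo~\cite{PSS} when they coincide. This paper gives a simpler proof of the
last result, in the same setting of constant-free queries.

The difficult queries are those called \emph{2way-determined} in~\cite{PSS}.
They are classified there by means of tripaths, which are databases made of a
center and three disjoint branches. That approach has three substantial steps.
A fixpoint algorithm on sets of facts, of size doubly exponential in the length
of the key, is proved correct on databases without a tripath. Tripaths are put
into a normal form without unwanted solutions. Finally, two kinds of tripaths
are related to each other, so that the fixpoint algorithm can be combined with
matching.

We need none of these steps, because we treat the center and the branches
separately. The center is a \emph{fork}, a configuration of three facts.
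Databases without forks are solved by matching. The branches are paths in the
\emph{key graph}, which joins two keys whenever some solution to the query uses
them. A syntactic condition, \emph{flexibility}, guarantees that such paths can
always be made disjoint, and one gadget of six facts turns each arc into a piece
of database. For a flexible 2way-determined query, hardness then only requires
many copies of a fork inside one component of the key graph. These exist when
the fork is \emph{mobile}. If no fork is mobile, then branching on a bounded
number of blocks destroys all forks of a connected database. If the query is not
flexible, the database can be dismantled one fork-free piece at a time.

\paragraph*{Related work.}
The closest work is~\cite{PSS}, which contains the only earlier proof of the
theorem that we know. From it we take the syntactic division into cases, the
notions of 2way-determined query and fork, the tagging of elements by variables,
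and the idea of letting a fork encode a propositional variable with three
occurrences. We use none of its results without proof. Matching blocks to
cliques of facts comes from Figueira, Padmanabha, Segoufin and
Sirangelo~\cite{FPSS} and from~\cite{PSS}. We add a reduction rule that extends
it to all fork-free databases. The view of falsifying repairs as independent
sets appears in~\cite{KP}, and reductions from monotone SAT are standard in this
area~\cite{FM,KP}. What is new here is the classification by flexibility and
mobility, with the arguments of Sections~\ref{sec:nomobile}--\ref{sec:rigid}.
A second result of~\cite{PSS} describes when the fixpoint algorithm
of~\cite{FPSS} suffices by itself. We do not address that question.

\section{Preliminaries}\label{sec:prelim}

Fix a relation symbol $R$ whose first $l\ge 0$ positions are its \textbf{key
positions}, and an infinite domain of \textbf{elements}. An \textbf{atom} is $R$
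applied to variables, and a \textbf{fact} is $R$ applied to elements. For an
atom or fact $t$, we write $t[i]$ for its $i$-th entry, $t[X]$ for
$\{t[i]\mid i\in X\}$, $\bkey(t)$ for the tuple of its first $l$ entries (its
\textbf{key}), and $\key(t)$ for the set of these entries. The set of all
entries is $\vars(t)$ for an atom and $\adom(t)$ for a fact. We write $a\sim b$
if $\bkey(a)=\bkey(b)$. A \textbf{database} is a finite set of facts. Its
\textbf{blocks} are its $\sim$-classes, and a \textbf{repair} consists of one
fact from each block.

A \textbf{query} $q=AB$ is the existential closure of the conjunction of two
atoms. Throughout,
\[
S=\vars(A)\cap\vars(B).
\]
A \textbf{valuation} $\mu$ maps the variables of $q$ to elements. The fact
$\mu(A)$ is said to \textbf{match} $A$, and similarly for $B$. The pair
$(\mu(A),\mu(B))$ is a \textbf{solution}; its two facts may be equal. We write
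$q(ab)$ if $(a,b)$ is a solution, and $q\{ab\}$ if $q(ab)$ or $q(ba)$. Note that
$(\mu(A),\nu(B))$ is a solution iff $\mu$ and $\nu$ agree on $S$, and that every
map on elements sends solutions to solutions.

A repair is \textbf{falsifying} if it contains no solution, and a database is
\textbf{falsifiable} if it has such a repair. The problem $\certain(q)$ asks
whether an input database is not falsifiable. It is clearly in \conp. Our goal
is the following theorem.

\begin{theorem}[Padmanabha, Segoufin and Sirangelo~\cite{PSS}]\label{thm:main}
For every query $q=AB$, the problem $\certain(q)$ is in \ptime{} or is
\conp-complete.
\end{theorem}

We call $q$ \textbf{trivial} if some map $h$ on variables satisfies
$h(A)=h(B)\in\{A,B\}$. Such a query holds in a repair iff one of its facts
matches $h(A)$. It is therefore certain iff some block consists entirely of
facts matching $h(A)$, which is easy to test.

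\paragraph*{Conventions for algorithms.}
To \textbf{drop} a block is to remove it, so that repairs no longer choose from
it. To \textbf{discard} a fact is to remove it from its block; if the block
becomes empty, the current database is declared not falsifiable. Each algorithm
starts by discarding all facts $a$ with $q(aa)$.

A \textbf{conflict} is a solution $(a,b)$ with $a\not\sim b$, and we then call
$a$ and $b$ \textbf{adjacent}. After the initial step, a repair is falsifying
iff no two of its facts are adjacent. To \textbf{commit} to a fact $a$ is to
drop its block and discard the facts adjacent to $a$. The result is falsifiable
iff $a$ belongs to a falsifying repair. A database is \textbf{connected} if its
blocks form a connected graph, where two blocks are joined when they contain
adjacent facts. A database is falsifiable iff each of its connected parts is.

\section{Dichotomy classification}\label{sec:classify}

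Let $q$ be non-trivial. We apply the first of the following cases that fits.
\begin{itemize}
\item If $S\subseteq\key(A)$ or $S\subseteq\key(B)$, then $\certain(q)$ is in
\ptime{} (Theorem~\ref{thm:horn}).
\item If $\key(A)$ and $\key(B)$ are comparable under inclusion, then
$\certain(q)$ is in \ptime{} (Theorem~\ref{thm:rigid}).
\item If $\key(A)\cup\key(B)\not\subseteq S$, then $\certain(q)$ is
\conp-complete (Theorem~\ref{thm:firsthard}).
\end{itemize}
In the remaining queries, $\key(A)$ and $\key(B)$ are incomparable subsets of
$S$. These are the \textbf{2way-determined} queries. We classify them by two
properties defined in Section~\ref{sec:twoway}.
\begin{itemize}
\item If $q$ has no mobile fork, then $\certain(q)$ is in \ptime{}
(Theorem~\ref{thm:nomobile}).
\item If $q$ has a mobile fork and is flexible, then $\certain(q)$ is
\conp-complete (Theorem~\ref{thm:hard}).
\item If $q$ is not flexible, then $\certain(q)$ is in \ptime{}
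(Theorem~\ref{thm:rigid}).
\end{itemize}
The cases are exhaustive, so these five theorems prove Theorem~\ref{thm:main}.

\section{First coNP-hard case}\label{sec:firsthard}

In~\cite{PSS} this case is derived from the self-join-free dichotomy
of~\cite{KP}. We give a direct reduction.

\begin{theorem}\label{thm:firsthard}
Let $q$ be non-trivial. Assume that $\key(A)$ and $\key(B)$ are incomparable,
that neither contains $S$, and that $\key(A)\cup\key(B)\not\subseteq S$. Then
$\certain(q)$ is \conp-complete.
\end{theorem}

\begin{proof}
By symmetry, assume $\key(A)\not\subseteq S$. Satisfiability is NP-complete for
CNF formulas in which each clause is nonempty and has only positive or only
negative literals~\cite{GJ}. Let $\phi$ be such a formula. After eliminating
pure literals, every variable occurs with both signs. For each clause $C$, of
sign $\sigma$, and each variable $p$ of $C$, define the valuation
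\[
\theta_{C,p}(z)=
\begin{cases}
\langle z\rangle & \text{if } z\in\key(A)\cap\key(B),\\
\langle z,p\rangle & \text{if } z\in\key(B)\setminus\key(A),\\
\langle z,\sigma\rangle & \text{if } z\in(\key(A)\cap S)\setminus\key(B),\\
\langle z,C\rangle & \text{if } z\in\key(A)\setminus S,\\
\langle z,p,\sigma\rangle & \text{if } z\notin\key(A)\cup\key(B).
\end{cases}
\]
Its restriction to $\vars(B)$ depends only on $(p,\sigma)$. Its restriction to
$S$ determines $(p,\sigma)$, because a variable of $S\setminus\key(A)$ records
$p$ and a variable of $S\setminus\key(B)$ records $\sigma$. Let $D$ consist of
all facts $a_{C,p}=\theta_{C,p}(A)$ and $b_{p,\sigma}=\theta_{C,p}(B)$.

The key of $a_{C,p}$ records exactly $C$, and the key of $b_{p,\sigma}$ records
exactly $p$. The first coordinates distinguish these two kinds of keys. So $D$
has a block $\{a_{C,p}\mid p \text{ occurs in } C\}$ for each clause and a block
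$\{b_{p,+},b_{p,-}\}$ for each variable.

A pair $(a_{C,p},b_{p',\sigma})$ is a solution iff $p'=p$ and $\sigma$ is the
sign of $C$. Up to order, $D$ has no other solution. Indeed, let
$\mu(A),\mu(B)\in D$, and let $h(z)$ be the first coordinate of $\mu(z)$. Then
$h(A),h(B)\in\{A,B\}$, and $h(A)\ne h(B)$ as $q$ is non-trivial. If $h(A)=A$,
the solution has the stated form. Otherwise $h$ exchanges $A$ and $B$, and
$\mu\circ h$ shows that the reversed pair is a solution of the stated form.

Read the choice of $b_{p,\sigma}$ as making the literal of $p$ with sign
$\sigma$ false. A falsifying repair is then an assignment together with a true
literal in every clause. Hence $D$ is falsifiable iff $\phi$ is satisfiable.
\end{proof}

\section{The matching algorithm}\label{sec:matching}

A \textbf{fork} is a triple $def$ of facts with three different keys such that
$e$ is adjacent to $d$ and to $f$, while $d$ and $f$ are not adjacent.

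\begin{proposition}\label{prop:matching}
For every query, one can decide in polynomial time whether a database without
forks is falsifiable.
\end{proposition}

\begin{proof}
Consider the adjacency graph on facts. Suppose that one of its components
contains non-adjacent facts $a\not\sim b$, and let $a=c_0,\dots,c_m=b$ be a
shortest path. As $c_ic_{i+1}c_{i+2}$ is not a fork, we have $c_i\sim c_{i+2}$.
So the path alternates between the blocks of $a$ and $b$.

Let $g$ be a fact in a third block. If $g$ is adjacent to some $c_i$, then it is
adjacent to the neighbours of $c_i$ on the path, again because there is no fork.
It is then adjacent to both $a$ and $b$, and $agb$ is a fork, which is
impossible. Hence $a$ and $b$ extend every falsifying repair of the other
blocks, and we may drop their two blocks.

Repeat this as long as possible. In the end, two facts from different blocks are
adjacent iff they are in the same component. Thus a falsifying repair exists iff
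the blocks can be assigned pairwise distinct components, each block meeting its
component. This is a bipartite matching problem, solvable in polynomial
time~\cite{HK}.
\end{proof}

\section{First polynomial time case}\label{sec:horn}

The next case needs only the familiar rule of arc consistency.

\begin{theorem}\label{thm:horn}
If $S\subseteq\key(A)$ or $S\subseteq\key(B)$, then $\certain(q)$ is in \ptime.
\end{theorem}

\begin{proof}
By symmetry, assume $S\subseteq\key(B)$. As long as there are a fact $a$ and a
block $J$ with $q(ab)$ for all $b\in J$, discard $a$, which is in no falsifying
repair. We claim that the database is falsifiable if no block becomes empty.

Choose a remaining fact from each block, taking one that does not match $B$
whenever possible. Suppose that chosen facts satisfy $q(ab)$. Then every
remaining $b'\sim b$ matches $B$. As $S\subseteq\key(B)$, it gives $S$ the same
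values as $b$ does, so $q(ab')$. But then $a$ would have been discarded.
\end{proof}

\section{2way-determined queries and the key graph}\label{sec:twoway}

We first record what 2way-determinacy says about solutions. Item~(1) also appears
as Lemma~7.1 of~\cite{PSS}.

\begin{lemma}\label{lem:twoway}
Let $q$ be 2way-determined.
\begin{enumerate}
\item[(1)] If $q(ab)$ and $q(ab')$, then $b\sim b'$. If $q(ab)$ and $q(a'b)$,
then $a\sim a'$.
\item[(2)] If $q\{ab\}$, then $\key(b)\subseteq\adom(a)$.
\item[(3)] Up to exchanging $d$ and $f$, the solutions among the facts of a fork
$def$ are exactly $(d,e)$ and $(e,f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Items (1) and (2) hold because each atom contains the key variables of the
other. By (1), the middle fact of a fork cannot come first in solutions with
both other facts, nor second in both. So we may assume $q(de)$ and $q(ef)$. By
(1) again, no further solution among $d,e,f$ starts with $d$ or $e$, or ends
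with $e$ or $f$. This leaves $(f,d)$, but $d$ and $f$ are not adjacent.
\end{proof}

The following definitions make sense for every query. The \textbf{key graph}
$\Gamma$ has all $l$-tuples of elements as vertices, and an arc
\[
\bkey(\mu(A))\to\bkey(\mu(B))
\]
for each valuation $\mu$. Walks, paths and components in $\Gamma$ may use arcs
in either direction. Every permutation of the elements induces an automorphism
of $\Gamma$.

An element is \textbf{permanent} in a component of $\Gamma$ if it occurs in all
vertices of that component. A vertex is \textbf{mobile} if it contains an
element that is not permanent in its component. A fork is \textbf{mobile} if its
three keys are. We say that $q$ \textbf{has a mobile fork} if some database
contains one.

A set $X$ of key positions is \textbf{closed} if, for all key positions $i,j$
with $A[i]=A[j]$ or $B[i]=B[j]$, we have $i\in X$ iff $j\in X$. The query is
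\textbf{flexible} if there are nonempty closed sets $X$ and $Y$, possibly equal,
such that
\[
A[X]\cap\key(B)=\emptyset\qquad\text{and}\qquad B[Y]\cap\key(A)=\emptyset.
\]

Here are three 2way-determined examples, with keys underlined. The first two are
from~\cite{PSS}.
\begin{itemize}
\item The query $R(\underline{x}\,yz)\wedge R(\underline{z}\,xy)$ has no fork,
since $q(de)$ and $q(ef)$ imply $q(fd)$. It is tractable.
\item The query $R(\underline{xu}\,xy)\wedge R(\underline{uy}\,xz)$ is flexible,
with $X=\{1\}$ and $Y=\{2\}$. Its key graph is connected, so the fork
$R(\underline{11}\,12)$, $R(\underline{12}\,13)$, $R(\underline{23}\,14)$ is
mobile. It is hard.
\item The query $R(\underline{xuuv}\,y)\wedge R(\underline{uuvy}\,x)$ has the
fork $R(\underline{3111}\,2)$, $R(\underline{1112}\,3)$,
$R(\underline{1123}\,1)$, which is mobile because $3111\to1111$. However, every
nonempty closed set contains position $2$ or $4$, where $A$ has a variable of
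$\key(B)$. So the query is not flexible, and it is tractable.
\end{itemize}

\section{Queries with no mobile fork and PTime}\label{sec:nomobile}

\begin{theorem}\label{thm:nomobile}
If $q$ has no mobile fork, then $\certain(q)$ is in \ptime.
\end{theorem}

\begin{proof}
We may assume that the database $D$ is nonempty and connected. Its keys then lie
in one component of $\Gamma$. Let $Q$ be the set of elements common to all keys
of $D$. It has at most $l$ members and includes the permanent elements of that
component.

At most $l^l$ blocks have a key made only of elements of $Q$. Try all ways of
committing to one fact in each of these blocks; there are polynomially many. In
each attempt, every remaining key has an element outside $Q$ and is therefore
mobile. So no fork remains, and Proposition~\ref{prop:matching} applies.
\end{proof}

\section{Mobile forks and coNP-hardness}\label{sec:hard}

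\begin{theorem}\label{thm:hard}
If $q$ is 2way-determined, is flexible and has a mobile fork, then $\certain(q)$
is \conp-complete.
\end{theorem}

Fix such a query for this section. We will represent each propositional variable
by a fork and each clause by a block. We first find paths that connect them in
$\Gamma$, and then replace the arcs of these paths by facts.

\subsection{Paths in the key graph}

\begin{lemma}\label{lem:route}
Let $\bar u\ne\bar v$ be vertices in the same component of $\Gamma$, and let
$\omega$ be an element occurring in neither. There is a simple path from
$\bar u$ to $\bar v$ whose inner vertices all contain $\omega$. If $\bar u$ has
an outgoing (respectively, incoming) arc in $\Gamma$, the path can be chosen to
start with an outgoing (respectively, incoming) arc.
\end{lemma}

\begin{proof}
Let $X,Y$ witness flexibility. Write $\bar w^X$ for the tuple $\bar w$ with all
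positions of $X$ overwritten by $\omega$, and define $\bar w^Y$ likewise. These
tuples belong to the subgraph $\Gamma_\omega$ induced by the vertices containing
$\omega$. They have two properties.
\begin{enumerate}
\item[(a)] If $\bar w$ has an outgoing arc, so do $\bar w^X$ and $\bar w^Y$, and
likewise for incoming arcs. Indeed, having such an arc means satisfying the
equalities between entries of $\bkey(A)$, or of $\bkey(B)$, and overwriting a
closed set preserves these equalities.
\item[(b)] If $\bar s\to\bar t$, then $\bar s^X\to\bar t$ and
$\bar s\to\bar t^Y$, and hence $\bar s^X\to\bar t^Y$. For the first arc, change
the valuation to $\omega$ on $A[X]$. This overwrites exactly the positions $X$
of $\bar s$, as $X$ is closed, and it leaves $\bar t$ unchanged. The second arc
is symmetric.
\end{enumerate}

If $\bar w$ has both an incoming and an outgoing arc, then $\bar w^X$ and
$\bar w^Y$ are connected in $\Gamma_\omega$. Indeed, (a) gives arcs
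$\bar s\to\bar w^X$ and $\bar w^Y\to\bar t$, and then (b) gives
\[
\bar w^X\leftarrow\bar s^X\to(\bar w^X)^Y=(\bar w^Y)^X\to\bar t^Y\leftarrow\bar w^Y.
\]

Now take a walk from $\bar u$ to $\bar v$. By first crossing an arc and coming
back, we can make it start in the required direction. To each arc
$\bar s\to\bar t$ of the walk, associate the arc $\bar s^X\to\bar t^Y$. By the
previous paragraph, the associated arcs all lie in one component of
$\Gamma_\omega$. By (b), both $\bar u$ and $\bar v$ have a neighbour in this
component, and at $\bar u$ the arc has the same direction as in the walk. Join
these neighbours by a simple path in $\Gamma_\omega$.
\end{proof}

\subsection{From arcs to facts}

Fix variables $x\in\key(A)\setminus\key(B)$ and $y\in\key(B)\setminus\key(A)$.
Each of them occurs in both atoms.

A fact $\mu(A)$ is \textbf{$A$-generic} if $\mu(z)\notin\key(\mu(A))$ for all
$z\in\vars(A)\setminus\key(A)$. We define \textbf{$B$-generic} facts
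symmetrically. A fact $a$ \textbf{covers} a fact $b$ if $q\{ab\}$ and
$\key(b)\subseteq\key(a)$. Fresh elements will rule out most unwanted solutions,
and the next lemma deals with the others.

\begin{lemma}\label{lem:generic}
After possibly exchanging $A$ and $B$, the following hold.
\begin{enumerate}
\item[(1)] No $B$-generic fact covers any fact.
\item[(2)] If an $A$-generic fact $a$ covers $b$, then $q(ab)$ fails and $b$ is
not $B$-generic.
\end{enumerate}
\end{lemma}

\begin{proof}
Let an $A$-generic fact $a$ cover $b$. If $q(ab)$ held, the value of $y$ would
be in $\key(b)\setminus\key(a)$. So $q(ab)$ fails and $q(ba)$ holds. Choose a
position $i$ with $B[i]=x$. From $q(ba)$ we get
$a[i]\in\key(b)\subseteq\key(a)$, so $A[i]\in\key(A)$ by genericity. Thus every
fact $c$ matching $A$ has $c[i]\in\key(c)$, whereas a $B$-generic fact $c$ has
$c[i]\notin\key(c)$. Hence no $B$-generic fact matches $A$. As $b$ matches $A$,
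this proves (2), for either order of the atoms.

By symmetry, a $B$-generic fact that covers some fact must match $A$. We have
just seen that this is impossible if some $A$-generic fact covers a fact. So for
at least one of the two atoms, no generic fact covers anything. Call that atom
$B$.
\end{proof}

The hypotheses of Theorem~\ref{thm:hard} are symmetric in $A$ and $B$, so from
now on we assume (1) and (2).

Let $\bar u\to\bar v$ be an arc, given by a valuation $\mu$. Define three
valuations by
\[
\theta_1=\mu\text{ on }\key(A),\qquad
\theta_3=\mu\text{ on }\key(B),\qquad
\theta_2=\begin{cases}\theta_1&\text{on }\key(B),\\ \theta_3&\text{on }\key(A).\end{cases}
\]
This is consistent, as all three equal $\mu$ on $\key(A)\cap\key(B)$. The
unspecified values are pairwise distinct new elements, called \textbf{private}.
The \textbf{link} of the arc consists of the six facts $a_i=\theta_i(A)$ and
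$b_i=\theta_i(B)$. Drawing solutions as arrows, we have
\[
a_1\longrightarrow b_1\ \sim\ b_2\longleftarrow a_2\ \sim\ a_3\longrightarrow b_3.
\]
The \textbf{ends} $a_1$ and $b_3$ have keys $\bar u$ and $\bar v$. The other
facts form two \textbf{inner blocks}. The key of $\{b_1,b_2\}$ contains the
private element $\theta_1(y)$, and the key of $\{a_2,a_3\}$ contains the private
element $\theta_3(x)$. Neither of these elements occurs in any other key of the
link. The \textbf{halves} of the link are $\{a_1,b_2,a_3\}$ and
$\{b_1,a_2,b_3\}$. Each half has one end and one fact from each inner block.

The facts $a_1,a_2$ are $A$-generic and the facts $b_2,b_3$ are $B$-generic. In
each of these four facts, all non-private elements occur in the key. So
Lemma~\ref{lem:twoway}(2) yields:
\begin{itemize}
\item[$(*)$] If $g\in\{a_1,a_2,b_2,b_3\}$ and $q\{gh\}$, where the key of $h$
has no private element of this link, then $g$ covers $h$.
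\end{itemize}

\begin{lemma}\label{lem:half}
Neither half of a link contains a solution.
\end{lemma}

\begin{proof}
Since $q(a_ib_i)$ and $a_i\not\sim b_i$, Lemma~\ref{lem:twoway}(1) excludes
$q(a_ia_i)$ and $q(b_ib_i)$. The element $\theta_3(x)$ does not occur in $a_1$
or $b_1$, and $\theta_1(y)$ does not occur in $a_3$ or $b_3$. So
Lemma~\ref{lem:twoway}(2) excludes $q\{a_1a_3\}$, $q\{b_1a_2\}$, $q\{a_3b_2\}$
and $q\{b_3b_1\}$. Only $q\{b_2a_1\}$ and $q\{a_2b_3\}$ remain. By $(*)$, the
first makes $b_2$ cover $a_1$, and the second makes $a_2$ cover $b_3$. Both
contradict Lemma~\ref{lem:generic}.
\end{proof}

\subsection{The reduction}

Let $\phi$ be a CNF formula without empty clauses, in which every variable
occurs once positively and twice negatively. Satisfiability of such formulas is
NP-hard by a standard argument~\cite{Tovey}. Given any CNF formula, replace the
occurrences of each variable by distinct variables $p_1,\dots,p_m$, and add the
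clauses $\neg p_i\vee p_{i+1}$, with indices modulo $m$. Then flip the sign of
each variable that has two positive occurrences.

\paragraph*{The forks.}
Let $def$ be a mobile fork with $q(de)$ and $q(ef)$. Let $\mathcal K$ be the
component of $\Gamma$ containing its keys, and let $P$ be the set of permanent
elements of $\mathcal K$. An element $\alpha\notin P$ is absent from some vertex
$\bar w$ of $\mathcal K$. Swapping $\alpha$ with any element outside $\bar w$ is
an automorphism of $\Gamma$ that fixes $\bar w$, so it preserves $\mathcal K$.
(This is the usual argument about supports in sets with atoms~\cite{GP}.)

By a sequence of such swaps, we can rename all elements of $d,e,f$ outside $P$
to unused elements. The result is a \textbf{copy} of the fork, with keys in
$\mathcal K$. Make one copy $d_pe_pf_p$ for each variable $p$. Make one more
copy for each clause $C$, and let $\bar u_C$ be the key of its first fact. By
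mobility, each key of each copy contains an element that occurs in no other
copy.

\paragraph*{The wires.}
Give each occurrence of $p$ a \textbf{source}: $e_p$ for the positive
occurrence, and $d_p$ and $f_p$ for the two negative ones. For each occurrence
in turn, say in clause $C$, apply Lemma~\ref{lem:route} with an element $\omega$
not used so far, to get a path from the key of its source to $\bar u_C$. We call
this path a \textbf{wire}. We make it start with an outgoing arc if the source
is $d_p$, and with an incoming arc if the source is $e_p$ or $f_p$. By the
choice of the elements $\omega$, distinct wires meet only at a common endpoint
$\bar u_C$.

\paragraph*{The database.}
The database $D[\phi]$ consists of the facts $d_p,e_p,f_p$ for all variables
$p$, and of one link for each arc of each wire. Every link has its own new
private elements. Thus the blocks are:
\begin{itemize}
\item the inner blocks of the links;
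\item at each inner vertex of a wire, two ends, from consecutive links;
\item at the first vertex of a wire, its source and an end of its first link;
\item at $\bar u_C$, one end for each wire that arrives there.
\end{itemize}
Up to a renaming of elements, a wire has only three possible pairs of endpoints.
We can therefore take all wires to be renamings of three fixed paths, and
$D[\phi]$ is computable in polynomial time.

\begin{lemma}\label{lem:local}
Every solution in $D[\phi]$ lies within one link or within one fork $d_pe_pf_p$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:twoway}(2) excludes solutions between different copies. Suppose
that $q\{gh\}$, where $g$ is in a link and $h$ is outside it. Then $h$ has no
private element of this link. So $g$ is an end by Lemma~\ref{lem:twoway}(2), and
$g$ covers $h$ by $(*)$. By Lemma~\ref{lem:generic}, $g$ is the end $a_1$ of its
link and $q(gh)$ fails. Hence $q(hg)$. If $h$ were in another link, the same
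reasoning would show that $q(hg)$ fails. So $h\in\{d_p,e_p,f_p\}$ for some $p$.

The key of $g$ is a vertex of a wire, and $\key(g)\subseteq\adom(h)$. Apart from
the keys of $d_p,e_p,f_p$, every vertex of a wire contains an element absent
from this copy. So $g$ has one of these three keys. Since $g=a_1$ sits at the
tail of an arc, our choice of directions gives $g\sim d_p$.

Write $d_p=\nu(A)$, so that $\nu=\theta_1$ on $\key(A)$. Send the private
element $\theta_1(z)$ to $\nu(z)$ for each $z\in\vars(A)\setminus\key(A)$, and
fix all other elements. This map fixes $h$ and sends $g$ to $d_p$. Therefore
$q(hd_p)$, contrary to Lemma~\ref{lem:twoway}(3).
\end{proof}

The next lemma completes the proof of Theorem~\ref{thm:hard}.

\begin{lemma}
The formula $\phi$ is satisfiable iff $D[\phi]$ is falsifiable.
\end{lemma}

\begin{proof}
Given a satisfying assignment, select one occurrence of a true literal in each
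clause. On the wire of a selected occurrence, take the source and, in every
link, the half whose end is nearer the clause. On every other wire, take in
every link the half whose end is nearer the source. This takes exactly one fact
from each block. It never takes $e_p$ together with $d_p$ or $f_p$. By
Lemmas~\ref{lem:twoway}(3), \ref{lem:half} and~\ref{lem:local}, it is a
falsifying repair.

Conversely, let $r$ be a falsifying repair. It cannot contain both ends of a
link, because $a_1\in r$ forces $b_2\in r$, then $a_3\in r$, and then
$b_3\notin r$. Make $p$ true iff $e_p\in r$. For each clause $C$, the repair
contains an end with key $\bar u_C$. It omits the other end of that link, so it
contains the second fact in the block of that other end. Continuing along the
wire, we find that $r$ contains its source. If the source is $e_p$, then $p$ is
true and occurs positively in $C$. If it is $d_p$ or $f_p$, then $e_p\notin r$,
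so $p$ is false and occurs negatively in $C$. In both cases $C$ is satisfied.
\end{proof}

\section{Queries that are not flexible}\label{sec:rigid}

One algorithm handles the two remaining cases of Section~\ref{sec:classify}.

\begin{theorem}\label{thm:rigid}
Assume that $\key(A)$ and $\key(B)$ are comparable, or that $q$ is
2way-determined and not flexible. Then $\certain(q)$ is in \ptime.
\end{theorem}

\begin{proof}
Let $I=\key(A)\cap\key(B)$. Exchanging the atoms if necessary, we may assume
that $\key(A)\subseteq\key(B)$ in the first case, and that in both cases
\begin{equation}\label{eq:rigid}
A[X]\cap I\ne\emptyset\quad\text{for every nonempty closed set }X.
\end{equation}

A conflict $(\mu(A),\mu(B))$ \textbf{leaves} the block of $\mu(A)$ and
\textbf{enters} the block of $\mu(B)$. Its \textbf{colour} is the restriction of
$\mu$ to $I$, which can be read from either key. So all conflicts leaving a
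given block have the same colour, and so do all conflicts entering it. A block
is a \textbf{joint} if some conflict leaves it and some conflict enters it.

\emph{Each colour leaves at most one joint.} Consider two joints left by the
same colour, and let $X$ be the set of positions where their keys differ. Both
keys satisfy the equalities of $\bkey(A)$ and those of $\bkey(B)$, so $X$ is
closed. As the colours agree, $A[X]\cap I=\emptyset$. Hence $X=\emptyset$
by~\eqref{eq:rigid}.

Let $H$ be the directed graph whose vertices are the colours of the conflicts in
the current database, with one arc for each joint, from the colour that leaves
it to the colour that enters it. All out-degrees are at most one. Removing facts
can only remove vertices and arcs from $H$.

We may assume that the database is connected. Then $H$ is weakly connected, so
it has at most one directed cycle, counting loops. If it has one, pick a joint
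on the cycle and try committing to each of its facts in turn. It remains to
treat databases, connected or not, for which $H$ has no directed cycle.

If there is no conflict, the database is falsifiable. Otherwise choose a colour
$c$ with no incoming arc in $H$, so that $c$ enters no joint. Let $J$ be the
joint that $c$ leaves if there is one, and otherwise any block that $c$ leaves.
Let $U$ be the union of all other blocks that $c$ leaves or enters. Then $U$ is
nonempty and includes no joint. Consequently every conflict involving a fact of
$U$ has colour $c$ and lies within $U\cup J$.

\emph{There is no fork in $U$.} If $q$ is 2way-determined, this is because the
middle fact of a fork lies in a joint, by Lemma~\ref{lem:twoway}(3). If
$\key(A)\subseteq\key(B)$, then $I=\key(A)$, so $J$ is the only block that $c$
leaves, and $U$ contains no conflict at all.

For each $a\in J$ we can now test whether $U\cup\{a\}$ is falsifiable, by
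committing to $a$ and applying Proposition~\ref{prop:matching}. Discard the
facts $a$ that fail the test, and drop the blocks of $U$. This preserves the
answer, since $U$ interacts with the rest of the database only through $J$. The
number of blocks has decreased and $H$ still has no directed cycle, so repeating
the step decides falsifiability in polynomial time.
\end{proof}

\section{Conclusion}

We have reproved the dichotomy for two-atom queries with self-join. A
2way-determined query is hard when it is flexible and has a mobile fork, and it
is tractable otherwise.

Like the criterion of~\cite{PSS}, this one is decidable. Flexibility is
syntactic, and there are finitely many forks up to renaming. An element of a key
is non-permanent iff some walk in $\Gamma$ from that key reaches a vertex
without it. Each arc involves at most $2l$ elements, so a shortest such walk can
be renamed, step by step, to stay within a fixed set of $2l$ elements. Mobility
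is thus a reachability question in a finite graph.

We do not know whether the criterion can be tested in time polynomial in the
size of the query. It would also be interesting to know whether a hypergraph
version of the key graph is useful for queries with more atoms.

\end{document}
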